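# Minimax Blind Deconvolution for a Model with Multiplicative and Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the estimation of $r=f^2$ from $n$ independent copies of $K*(fU)+V$ on the $d$-dimensional torus, where $U$ and $V$ are complex Gaussian white noises and the blur $K$ is unknown. The Fourier coefficients of $K$ have moduli at least of order $|k|^{-\beta}$, with $\beta>d/2$, and their phases are arbitrary apart from a normalization. The function $r$ is $s$-Hölder, and its $d$ fundamental Fourier coefficients are bounded away from zero. We show that the minimax rate under the $L^2$ error is $n^{-s/(2s+2\beta+d)}+N_n^{-s}$, where $N_n$ equals $n^{1/(4\beta+1)}$ for $d=1$, $(n/\ln n)^{1/(4\beta)}$ for $d=2$, and $n^{1/(4\beta)}$ for $d\ge3$. For $d=2$ and $s\le1$, the rate is determined only up to a logarithmic factor. The same results hold for the pointwise error when $d=1$, and when $d\ge2$ under a summability condition. The first term is the rate for a known blur, so an unknown blur does not affect the rate when $r$ is smooth enough. A hard thresholding estimator adapts to $s$ and $\beta$ under the $L^2$ error, up to a logarithmic factor.

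## 1. Introduction

In the regression model with multiplicative and additive noise,

$$Y_i=f(X_i)U_i+V_i,\quad i\in\{1,\dots,n\},$$

the target is $r=f^2$. Chesneau et al. [1] bounded the integrated risk of wavelet estimators of $r$. Kou, Huang and Guo [2] obtained the pointwise rate $n^{-s/(2s+1)}$ in local Hölder spaces.

A main motivation for this model is coherent imaging, such as radar and ultrasound, where $U_i$ is speckle and $r$ is the reflectivity [3]. In those systems the speckled field is blurred by the instrument and the medium before it is recorded, and the blur is often unknown. We therefore consider

$$Y_i=K*(fU_i)+V_i,\quad i\in\{1,\dots,n\}, \tag{1}$$

where each $Y_i$ is a whole image and both $f$ and $K$ are unknown.

If $U_i\equiv1$, the data determine only $K*f$, and $f$ cannot be recovered. For this reason, minimax theory for an unknown blur usually assumes a noisy observation of the operator [4,5] or a test pattern [6]. Gassiat, Le Corff and Lehéricy [7] avoid auxiliary data in multivariate density deconvolution, with logarithmic rates. For speckle, minimax rates are known without blur [8] and for known random measurement matrices [9]. Idier et al. [10] study the resolution attainable with a known blur. To our knowledge, no minimax rate was available for model (1) with unknown $K$.

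This paper shows that the multiplicative noise makes the blind problem solvable, and determines how accurately. Under the assumptions of Section 2, with $s>1$ if $d=2$, the minimax rate is

$$\psi_n=n^{-\frac{s}{2s+2\beta+d}}+N_n^{-s},\qquad N_n=\begin{cases}n^{1/(4\beta+1)},&d=1,\\ (n/\ln n)^{1/(4\beta)},&d=2,\\ n^{1/(4\beta)},&d\ge3.\end{cases} \tag{2}$$

Hence the blind rate equals the known-blur rate exactly when $\beta\le s$ for $d=1$, when $\beta<s+1$ for $d=2$, and when $\beta\le s+d/2$ for $d\ge3$.

Multiplication by $f$ correlates neighboring frequencies of the noise. These correlations measure the phase differences of the Fourier coefficients of $K$ along the edges of $\mathbb Z^d$. The three cases in (2) reflect the effective resistance of this lattice, which grows linearly for $d=1$, grows logarithmically for $d=2$, and is bounded for $d\ge3$.

Several ideas come from earlier work. Recovering phases from neighboring correlations is classical in array calibration [11] and radar autofocus [12], and [13] gives error bounds for finite arrays and point sources. Logarithmic error growth in planar phase reconstruction appears in [14]. The role of the dimension in lattice synchronization, and a multiscale approach to it, are due to Abbe et al. [15]. Lemma 3 below supplies the quantitative version needed here, in which the edge noises have different and unknown laws. Our lower bounds use slow phase twists of Mermin–Wagner type [15,16] and information percolation [17,18].

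## 2. Assumptions, Hölder Space and Identifiability

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Put $\chi_k(x)=e^{2\pi \mathrm i k\cdot x}$, and let $K_k$ and $r_k$ be the Fourier coefficients of $K$ and $r$. Write $|k|$ for the maximum norm, $\langle k\rangle=\max(1,|k|)$, and $\delta_1,\dots,\delta_d$ for the unit vectors. The function $f$ is real and $K$ may be complex. Fix $s>0$, $\beta>d/2$, $0<a\le1/(2d+2)$ and $L\ge1$.

- A1: $U_1,V_1,\dots,U_n,V_n$ are independent standard complex Gaussian white noises.
- A2: $\|K\|_2\le L$ and $|K_k|\ge a\langle k\rangle^{-\beta}$ for all $k$.
- A3: $K_0=1$ and $K_{\delta_m}>0$ for $1\le m\le d$.
- A4: $|r_{\delta_m}|\ge a$ for $1\le m\le d$.
- A5: $r\in H^s(L)$. That is, with $s=s_0+s_1$, $s_0\in\{0,1,\dots\}$ and $0<s_1\le1$, the derivatives of orders $0,\dots,s_0$ are bounded by $L$, and those of order $s_0$ are $s_1$-Hölder with constant $L$.
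- A6: $\sum_{|k|\ge M}|r_k|\le LM^{-s}$ for all $M\ge1$.

We use the two sets

$$H1:=\{A1,\dots,A5\},\qquad H2:=\{A1,\dots,A6\}.$$

The condition $\beta>d/2$ is forced by A2. Assumption A3 only fixes the gain and the origin, and it can be arranged by scaling and translating $K$. Assumption A4 requires some contrast in the image. It holds, for example, when $r$ is supported in $[-1/6,1/6]^d$ and $r_0\ge2a$. Since $r\ge0$, H1 implies $a\le r_0\le L$.

Observing $Y_i$ means observing its Fourier coefficients

$$Z_{i,k}=K_kW_{i,k}+V_{i,k},\quad k\in\mathbb Z^d.$$

Here the $V_{i,k}$ are independent standard complex normal variables. The coefficients $W_{i,k}$ of $fU_i$ are circular Gaussian with $\mathbb E[W_{i,k}\overline{W_{i,l}}]=r_{k-l}$. Thus the law of the data is determined by

$$\Sigma_{k,l}=\mathbb E[Z_{i,k}\overline{Z_{i,l}}]=K_k\overline{K_l}\,r_{k-l}+I_{\{k=l\}}. \tag{3}$$

Identifiability needs neither smoothness nor contrast.

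**Proposition 1.** *Suppose A1 holds and $(K,r)$, $(K',r')$ give the same law. Assume that $r,r'$ are bounded and nonzero, that $K,K'\in L^2$, that $K_0=K_0'=1$, and that no $K_k$ vanishes. Then $r'$ is a translate of $r$.*

**Proof.** The diagonal of (3) gives $r_0=r_0'$ and $K_k'=u_kK_k$, with $|u_k|=1$ and $u_0=1$. The other entries give $r_k=u_{l+k}\overline{u_l}\,r_k'$ for all $k,l$. The set of $k$ for which $u_{l+k}\overline{u_l}$ does not depend on $l$ is a subgroup containing $\{k:r_k\ne0\}$. On this subgroup $u$ is a character. It extends to a character $k\mapsto\chi_k(y)$ of $\mathbb Z^d$, so $r'=r(\cdot-y)$. □

Below, $A\lesssim B$ means $A\le CB$ with $C$ depending only on $d,s,\beta,a,L$ and on the fixed smooth windows. The notation $A\sim B$ means $A\lesssim B\lesssim A$. The letter $c$ denotes small positive constants, and $n$ is large. We use the following standard facts.

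**Lemma 1** (see Meyer [19]). *Let $r\in H^s(L)$ and $M\ge1$.*

*(i) $\sum_{|k|\ge M}|r_k|^2\lesssim M^{-2s}$.*

*(ii) For a fixed smooth $w$ with compact support in $\mathbb R^d\setminus\{0\}$, $\|\sum_kw(k/M)r_k\chi_k\|_\infty\lesssim M^{-s}$.*

*(iii) A trigonometric polynomial $p$ with frequencies $|k|\le M$ has first derivatives $\lesssim M\|p\|_\infty$, and it belongs to $H^s(CM^s\|p\|_\infty)$.*

**Bernstein's inequality.** Let $\xi_1,\dots,\xi_\nu$ be i.i.d. products of two centered Gaussian variables with bounded variances. Then

$$\mathbb P\Big(\Big|\frac1\nu\sum_{i=1}^\nu\xi_i-\mathbb E\xi_1\Big|>x\Big)\lesssim e^{-c\nu\min(x,x^2)}. \tag{4}$$

## 3. Estimator of the Blur

Split the sample into disjoint groups $I_1,\dots,I_{2d+2}$ of size $\nu=\lfloor n/(2d+2)\rfloor$, and put

$$\hat\Sigma^{(q)}_{k,l}=\frac1\nu\sum_{i\in I_q}Z_{i,k}\overline{Z_{i,l}}.$$

The moduli $|K_k|$ are estimated from the diagonal. Let $\hat r_0$ be $\hat\Sigma^{(2d+1)}_{0,0}-1$ clipped to $[a,L]$, and let $\tilde m_k=\{(\hat\Sigma^{(2d+1)}_{k,k}-1)_+/\hat r_0\}^{1/2}$. By (3),

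$$|\hat r_0-r_0|+\big|\tilde m_k^2-|K_k|^2\big|\lesssim\big|\hat\Sigma^{(2d+1)}_{k,k}-\Sigma_{k,k}\big|+\big|\hat\Sigma^{(2d+1)}_{0,0}-\Sigma_{0,0}\big|. \tag{5}$$

We now turn to the phases. Angles are elements of $\mathbb R/2\pi\mathbb Z$. For an angle $t$, let $|t|$ be its distance to $0$, and let $[t]$ be its representative in $(-\pi,\pi)$. We set $[\pi]=0$, so that $[\cdot]$ is odd.

For an edge $e=(l,l+\delta_m)$, write $\nabla\varphi_e=\varphi_{l+\delta_m}-\varphi_l$. The type of $e$ is the pair $(m,\ l_m\bmod2)$. Assign one of the groups $1,\dots,2d$ to each type, and denote the group of $e$ by $q(e)$. Distinct edges of the same type have no common vertex. Define

$$A_e=\arg\hat\Sigma^{(q(e))}_{l+\delta_m,l},\qquad \varphi_k=\arg K_k+\sum_{m=1}^dk_m\arg r_{\delta_m}.$$

Then $\arg\Sigma_{l+\delta_m,l}=\nabla\varphi_e$. By A3, $\varphi_0=0$ and $\varphi_{\delta_m}=\arg r_{\delta_m}$. Let $\mathcal U=\sigma(U_1,\dots,U_n)$.

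**Lemma 2.** *Under H1, $A_e=\nabla\varphi_e+\tau_e+\eta_e$ modulo $2\pi$, where $\tau_e,\eta_e\in[-\pi,\pi]$ have the following properties.*

*(i) $\tau_e$ is $\mathcal U$-measurable, and $\mathbb Ee^{c_1n\tau_e^2}\le2$ for some $c_1=c_1(a,L,d)>0$.*

*(ii) Given $\mathcal U$, the $\eta_e$ are independent and symmetric.*

*(iii) Suppose both ends of $e$ lie in $\{|l|\le M\}$, and put $T=M^{4\beta}/n$. There is an event $G_e\in\mathcal U$ with $\mathbb P(G_e^c)\lesssim e^{-cn}$ on which $\mathbb P(|\eta_e|>x\mid\mathcal U)\lesssim e^{-cx^2/T}$. The same tail bound holds unconditionally.*

**Proof.** Let $e=(l,k)$ with $k=l+\delta_m$. Let $\mathbf W_k,\mathbf V_k\in\mathbb C^\nu$ collect the $W_{i,k}$ and $V_{i,k}$ with $i\in I_{q(e)}$. Put $\mathbf S_k=K_k\mathbf W_k$ and $\tilde r_e=\nu^{-1}\langle\mathbf W_k,\mathbf W_l\rangle$, which is almost surely nonzero. The decomposition holds with

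$$\tau_e=\arg\frac{\tilde r_e}{r_{\delta_m}},\qquad\eta_e=\arg\frac{\langle\mathbf S_k+\mathbf V_k,\mathbf S_l+\mathbf V_l\rangle}{\langle\mathbf S_k,\mathbf S_l\rangle}.$$

Since $|\arg(1+z)|\le\pi\min(1,|z|)$, assumption A4 and (4) give $\mathbb P(|\tau_e|>x)\lesssim e^{-cnx^2}$. This proves (i).

Different edges use disjoint sets of the variables $V_{i,k}$, which gives conditional independence. For symmetry, multiply $\mathbf S_k$ and $\mathbf V_k$ by a unimodular constant so that $\langle\mathbf S_k,\mathbf S_l\rangle>0$. The Gram matrix of $\mathbf S_k,\mathbf S_l$ is then real, so a unitary map makes both vectors real. These operations preserve $\eta_e$ and the law of $(\mathbf V_k,\mathbf V_l)$. Conjugating $\mathbf V_k$ and $\mathbf V_l$ now changes the sign of $\eta_e$. This proves (ii).

Let $G_e=\{|\tilde r_e|\ge a/2,\ \|\mathbf W_k\|^2+\|\mathbf W_l\|^2\le4L\nu\}$. By (4), $\mathbb P(G_e^c)\lesssim e^{-cn}$. On $G_e$,

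$$|\eta_e|\lesssim M^{2\beta}\,\nu^{-1}\big|\langle\mathbf S_k,\mathbf V_l\rangle+\langle\mathbf V_k,\mathbf S_l\rangle+\langle\mathbf V_k,\mathbf V_l\rangle\big|.$$

The first two inner products are conditionally Gaussian with variance $\lesssim\nu$, and (4) applies to the third. This gives the conditional bound. The unconditional bound follows because $|\eta_e|\le\pi$ and $T\ge1/n$. □

For $d\ge3$ we must reach frequencies where $T$ is a constant. At those frequencies a positive fraction of the edges carry large errors. The next lemma deals with them.

**Lemma 3.** *Let $d\ge3$. There are an integer $b\ge2$ and a constant $C$, depending only on $d$, with the following property. For every cube $Q\subset\mathbb Z^d$ with $b^j$ points per side and all $k,l\in Q$, there is a measurable function $\Phi$ of the edge angles of $Q$ such that*

$$\mathbb E\big|\Phi(\nabla\varphi+\eta)-(\varphi_k-\varphi_l)\big|^4\le Ct$$

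*for all angles $(\varphi_x)_{x\in Q}$ and all independent symmetric random angles $\eta_e$ with $\mathbb E|\eta_e|^4\le t$.*

**Proof.** We may assume that $t$ is smaller than any prescribed constant. Call a noise field $\eta$ *admissible* if it has the same law as $-\eta$, and if the families $(\eta_e)_{e\subset S}$ are independent for pairwise disjoint vertex sets $S$. Given $A=\nabla\varphi+\eta$ with admissible noise, we construct a problem of the same kind on the lattice of blocks of side $b$, with $t$ halved.

The *circular mean* of angles $t_1,t_2,\dots$ is $\arg\sum_ie^{\mathrm it_i}$, or $t_1$ if this sum vanishes.

*Step 1: construction.* For each block $B$ and each $z\in B$, fix a spanning tree of $B$ in which $z$ is a leaf. Summing $A$ along this tree from a fixed corner of $B$ gives angles $g^z$ on $B$. Let $z_B$ be the first $z$, in a fixed order, that minimizes

$$\max_{e\subset B\setminus\{z\}}|A_e-\nabla g^z_e|. \tag{6}$$

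Put $g=g^{z_B}$ on $B$, and put $\rho=A-\nabla g$ on all edges.

Consider adjacent blocks $B$ and $B'=B+b\delta_m$. Let $\mathcal F$ be the set of the $b^{d-1}$ edges joining them, and let $\hat c$ be the circular mean of $(\rho_e)_{e\in\mathcal F}$. Let $J_e$ be $b^{-d}$ times the number of segments from $x$ to $x+b\delta_m$, with $x\in B$, that contain $e$. Then

$$0\le J_e\le b^{1-d},\qquad\sum_{e\in\mathcal F}J_e=1,\qquad\sum_eJ_e^2\le2b^{2-d}.$$

For a real function $h$, the sum $\sum_eJ_e\nabla h_e$ is the average of $h$ over $B'$ minus its average over $B$. The new observation is

$$A'_{BB'}=\hat c+\sum_{e\in\mathcal F}J_e[\rho_e-\hat c]+\sum_{e\notin\mathcal F}J_e[\rho_e].$$

To define the new unknowns, let $c_B$ be the circular mean of $(\varphi_x-g_x)_{x\in B}$. Put

$$h_x=\varphi_x-g_x-c_B\quad(x\in B),\qquad\varphi'_B=c_B+b^{-d}\sum_{x\in B}[h_x],\qquad\eta'=A'-\nabla\varphi'.$$

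The choice of $z_B$ is an even function of $\eta$. The angle $\varphi_x-g_x$ equals the value of $\varphi$ at the corner of $B$, minus a signed sum of the $\eta_e$. The corner values cancel in $\eta'$. Hence $\eta'_{BB'}$ is an odd function of $(\eta_e)_{e\subset B\cup B'}$ alone, and $\eta'$ is admissible. These identities are pathwise, so at later stages $\varphi$ may depend on the noise.

*Step 2: size of the new noise.* Let $\epsilon=b^{-2d}/200$. Let $F$ be the event that two vertex-disjoint edges of $B\cup B'$ both have $|\eta_e|>\epsilon$. By independence, $\mathbb P(F)\le C_bt^2$, where $C_b$ denotes constants depending on $b$ and $d$.

Suppose $F$ fails. The lattice has no triangles, so all edges of $B\cup B'$ with $|\eta_e|>\epsilon$ contain a common vertex $v$. Take $z=v$ if $v\in B$, and any $z$ otherwise. Each nonzero residual in (6) is then a sum of noises around a cycle that avoids $v$. Hence the minimum of (6) is at most $b^d\epsilon$.

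It follows that $|\nabla(\varphi-g)|\le2b^d\epsilon$ on the edges of $B\setminus\{v,z_B\}$. This graph is connected, because a lattice cube of dimension at least three is 3-connected. So the values of $\varphi-g$ on it lie within $0.01$ of one another. The same holds in $B'$. For large $b$, this gives

$$|h_x|\le0.02\quad\text{for }x\in(B\cup B')\setminus\{v,z_B,z_{B'}\}.$$

All but three edges of $\mathcal F$ therefore have $|\rho_e-(c_{B'}-c_B)|\le0.05$. For large $b$, the angle $\zeta=\hat c-(c_{B'}-c_B)$ thus satisfies $|\zeta|\le0.1$.

By the definitions, $\eta'_{BB'}=\sum_eJ_e\tilde\eta_e$ modulo $2\pi$, where for $e=(x,y)$

$$\tilde\eta_e=\begin{cases}[\rho_e-\hat c]+[\zeta]-[h_y]+[h_x],&e\in\mathcal F,\\ [\rho_e]-[h_y]+[h_x],&e\notin\mathcal F.\end{cases}$$

We always have $|\tilde\eta_e|\le4\pi$. Moreover, $\tilde\eta_e=[\eta_e]$ whenever $|h_x|,|h_y|,|\eta_e|\le1/2$. This covers all edges except at most $6d$ that touch $v$, $z_B$ or $z_{B'}$.

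If $\max_{e\subset B\cup B'}|\eta_e|\le0.1$, there are no exceptions. Indeed, a tree path has at most two edges at $v$, so $|h_x|\le0.02+0.2+b^d\epsilon<1/2$ for every $x$. Altogether, with $C$ depending only on $d$,

$$|\eta'_{BB'}|\le\Big|\sum_eJ_e[\eta_e]\Big|+Cb^{1-d}I_{\{\max_{e\subset B\cup B'}|\eta_e|>0.1\}}+\pi I_F.$$

The first sum splits by edge type into two sums of independent symmetric variables. Its fourth moment is therefore at most $Ct(\sum_eJ_e^2)^2$. The probability in the second term is at most $Cb^dt$. Hence

$$\mathbb E|\eta'_{BB'}|^4\le Cb^{4-2d}t+Cb^{4-3d}t+C_bt^2\le t/2,$$

provided that $b$ is first chosen large and $t$ is then small enough.

*Step 3: iteration.* For $x\in B$,

$$|\varphi_x-g_x-\varphi'_B|\le\pi b^d\max_{e\subset B}|\eta_e|. \tag{7}$$

This is trivial if $D=b^d\max_{e\subset B}|\eta_e|\ge1$. Otherwise all values of $\varphi-g$ on $B$ lie in the arc of radius $D$ around $\varphi_x-g_x$, and $\varphi_B'$ is their ordinary average in this arc.

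Repeat the construction until one vertex remains. Let $\Phi_x$ be the sum, over all stages, of the value of $g$ at the vertex containing $x$. By (7), $\varphi_x-\Phi_x$ differs from the last remaining unknown by an error whose $L^4$ norm is at most $C_b\sum_{i\ge0}(2^{-i}t)^{1/4}$. Take $\Phi=\Phi_k-\Phi_l$. □

For $k\neq0$, we now define an estimator $\hat\varphi_k$ of $\varphi_k$. Paths and flows are regarded as signed functions on edges, and $J\cdot A=\sum_eJ_eA_e$.

- For $d=1$, let $\hat\varphi_k=\Gamma\cdot A$, where $\Gamma$ is the path from $0$ to $k$.

- For $d=2$, work in $Q=\{|l|\le2|k|\}$ and fix a path $\Gamma$ from $0$ to $k$. Average the lattice approximations of the broken lines from $0$ to $k$ through a uniform point of $Q$. This gives a unit flow $J$ with $|J_e|\lesssim(1+\operatorname{dist}(e,\{0,k\}))^{-1}$, so $\sum_eJ_e^2\lesssim\ln(2|k|)$. The flow $J-\Gamma$ has no divergence. It therefore equals $\sum_P\lambda_P\partial P$, a real combination of boundaries of unit squares. Let
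$$\hat\varphi_k=\Gamma\cdot A+\sum_P\lambda_P[\partial P\cdot A].$$

- For $d\ge3$, take a cube $Q$ containing $0$ and $k$, with $b^j$ points per side and $|k|<b^j\le b|k|$. Let $E$ be its number of edges. Draw independent $\xi_e\sim N(0,\sigma^2)$ with $\sigma^2=E/(2c_1n)$. Let $\hat\varphi_k=\Phi(A+\xi)$, where $\Phi$ is given by Lemma 3 with $l=0$.

Finally, put

$$\hat\vartheta_k=\hat\varphi_k-\sum_{m=1}^dk_mA_{(0,\delta_m)},\qquad\theta_k=\hat\vartheta_k-\arg K_k.$$

This construction uses neither $s$ nor $\beta$. Let $R_1(M)=M$, $R_2(M)=\ln(2M)$, and $R_d(M)=1$ for $d\ge3$.

**Lemma 4.** *Under H1, $\mathbb E|\theta_k|^2\lesssim|k|^{4\beta}R_d(|k|)/n$ for every $k\ne0$.*

**Proof.** Put $T=|k|^{4\beta}/n$. Since $|\theta_k|\le\pi$, we may assume that $TR_d(|k|)$ is below a small constant. By Lemma 2, the term $\sum_mk_mA_{(0,\delta_m)}$ has mean squared error $\lesssim|k|^2/n\le T$. It remains to bound $\hat\varphi_k-\varphi_k$.

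- For $d=1$, the error is $\Gamma\cdot\eta+\Gamma\cdot\tau$. Its second moment is $\lesssim|k|T+|k|^2/n$.

- For $d=2$, suppose that $|\eta_e+\tau_e|<\pi/4$ on all edges of $Q$. Then $[\partial P\cdot A]=\partial P\cdot(\eta+\tau)$, so the error is $J\cdot(\eta+\tau)$. Lemma 2 gives
$$\mathbb E(J\cdot\eta)^2\lesssim T\ln(2|k|),\qquad\mathbb E(J\cdot\tau)^2\lesssim|k|^4/n\le T.$$
The supposition fails with probability $\lesssim|k|^2e^{-c/T}$. This is $\lesssim T$ because $T\ln(2|k|)$ is small.

- For $d\ge3$, note that $\sigma^2\lesssim|k|^d/n\le T$. Condition on $\mathcal U$ and work on $G=\bigcap_{e\subset Q}G_e$. If $\tau$ were zero, Lemma 3 would apply to $\eta+\xi$ with $t\lesssim T^2$. The likelihood ratio of $\xi+\tau$ with respect to $\xi$ has second moment $\exp(\sum_e\tau_e^2/\sigma^2)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[|\hat\varphi_k-\varphi_k|^2\mid\mathcal U\big]\lesssim T\exp\Big(\frac{c_1n}{E}\sum_e\tau_e^2\Big)\quad\text{on }G.$$
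The exponential has mean at most $2$, by Jensen's inequality and Lemma 2(i). Finally, $\mathbb P(G^c)\lesssim|k|^de^{-cn}\lesssim T$. □

## 4. Projection Estimator

Let $\hat m_k=\max(\tilde m_k,a\langle k\rangle^{-\beta})$ and $\hat K_k=\hat m_ke^{\mathrm i\hat\vartheta_k}$. For $k\ne0$, the statistic $\hat B_k=\hat\Sigma^{(2d+2)}_{k,0}$ is unbiased for $K_kr_k$, and these statistics are independent of $\hat K$. Fix a smooth $w:\mathbb R^d\to[0,1]$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Define

$$\hat r_n^{pro}(x)=\hat r_0+\sum_{k\ne0}w(k/N)\frac{\hat B_k}{\hat K_k}\chi_k(x), \tag{8}$$

where $N$ is the largest power of two not exceeding $\min(n^{1/(2s+2\beta+d)},N_n)$. Then

$$N^{-s}\sim\psi_n,\qquad N^{2\beta+d}/n\le N^{-2s},\qquad N^{4\beta}R_d(N)\lesssim n. \tag{9}$$

Taking the real part, or averaging over the auxiliary variables $\xi_e$, cannot increase the risks below.

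**Theorem 1.** *The estimator (8) satisfies*

$$\sup_{H1}\big\{\mathbb E\|\hat r_n^{pro}-r\|_2^2\big\}^{1/2}\lesssim\psi_n.$$

*It also satisfies $\{\mathbb E|\hat r_n^{pro}(x_0)-r(x_0)|^2\}^{1/2}\lesssim\psi_n$ for every $x_0$. This bound is uniform over H1 if $d=1$, and over H2 if $d\ge2$.*

**Remark 1.** *If $K$ is known, take $\hat K=K$ and $N\sim n^{1/(2s+2\beta+d)}$. The calibration term in the proof then vanishes, and the rate is $n^{-s/(2s+2\beta+d)}$.*

**Proof.** By (4) and (5), $\mathbb E|\hat r_0-r_0|^2\lesssim1/n$. The rest of the error has three parts.

- The bias term. By Lemma 1(ii), $\|r-\sum_kw(k/N)r_k\chi_k\|_\infty\lesssim N^{-s}$.

- The stochastic term $\sum_{k\neq0}c_k(\hat B_k-K_kr_k)$, where $c_k=w(k/N)\chi_k(x)/\hat K_k$. Given $\hat K$, this is a centered average of $\nu$ copies of $(\sum_kc_kZ_{i,k})\overline{Z_{i,0}}$. By (3), the Gaussian variable $\sum_kc_kZ_{i,k}$ has conditional variance at most $(1+L^3)\sum_k|c_k|^2\lesssim N^{2\beta+d}$. Hence the second moment of this term is $\lesssim N^{2\beta+d}/n\le N^{-2s}$ for every $x$.

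- The calibration term $\sum_MQ_M(x)$, where $M=1,2,4,\dots,N$ and
$$Q_M(x)=\sum_{k\ne0}w_M(k)\,r_k\Big(\frac{K_k}{\hat K_k}-1\Big)\chi_k(x).$$
Here $w_1=w$, and $w_M(k)=w(k/M)-w(2k/M)$ for $M\ge2$. Only frequencies with $M/2\le|k|\le2M$ occur in $Q_M$.

Put $T=M^{4\beta}/n$. We show that the root mean square of $Q_M$, in each of the stated senses, is $\lesssim M^{-s}\sqrt{TR_d(M)}$. This suffices, because

$$\sum_{M\le N}M^{2\beta-s}\sqrt{R_d(M)/n}\lesssim N^{-s}. \tag{10}$$

Indeed, if $s<2\beta$, the last term dominates the sum and (9) applies. If $s\ge2\beta$, the sum is $\lesssim\sqrt{N/n}\le N^{-s}$.

Write

$$\frac{K_k}{\hat K_k}-1=\mu_ke^{-\mathrm i\theta_k}+(e^{-\mathrm i\theta_k}-1),\qquad\mu_k=\frac{|K_k|}{\hat m_k}-1.$$

We have $|\mu_k|\le a^{-2}\langle k\rangle^{2\beta}\big|\tilde m_k^2-|K_k|^2\big|$. By (4), (5) and Lemma 4,

$$\mathbb E\mu_k^2\lesssim T,\qquad\mathbb E|K_k/\hat K_k-1|^2\lesssim TR_d(M).$$

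The $L^2$ claim now follows from Parseval's identity and Lemma 1(i). The pointwise claim under H2 follows from Minkowski's inequality and A6.

It remains to prove the pointwise claim under H1 for $d=1$. The block $M=1$ has boundedly many terms, so let $M\ge2$. We treat $k>0$, since negative frequencies are handled in the same way. Put $p_k=w_M(k)r_k\chi_k(x_0)$ and $p=\sum_{k>0}p_k\chi_k$. Lemma 1(ii) gives $\|p\|_\infty\lesssim M^{-s}$, and hence $\sum_k|p_k|\lesssim M^{1/2-s}$. So the terms containing $\mu_k$ contribute $\lesssim M^{-s}\sqrt{MT}$.

For the other terms, put $D_j=\sum_{k\ge j}p_k$. Then

$$\sum_{j\ge1}D_j\chi_{j-1}(x)=\frac{p(x)-p(0)}{\chi_1(x)-1},\qquad|p(x)-p(0)|\lesssim M^{-s}\min(1,M|x|).$$

Parseval's identity gives $\sum_j|D_j|^2\lesssim M^{1-2s}$. Since $D_j=0$ for $j>2M$, also $\sum_j|D_j|\lesssim M^{1-s}$.

Give the edge $(j-1,j)$ the index $j$. Then $\theta_1=0$, and $\theta_j-\theta_{j-1}=\eta_j+\tau_j-\eta_1-\tau_1$ for $j\ge2$. Summation by parts yields

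$$\sum_{k>0}p_k(e^{-\mathrm i\theta_k}-1)=\sum_{j\ge2}D_je^{-\mathrm i\theta_{j-1}}\Big(-\mathrm i\sin\eta_j+O\big(\eta_j^2+|\tau_j|+|\eta_1|+|\tau_1|\big)\Big).$$

Given $\mathcal U$ and $\eta_1$, the terms containing $\sin\eta_j$ are martingale differences. By Lemma 2, the root mean square of the sum is therefore

$$\lesssim M^{1/2-s}\sqrt T+M^{1-s}(T+n^{-1/2})\lesssim M^{-s}\sqrt{MT}.$$

The last step uses $MT\lesssim1$, which follows from (9), and $M/n\le T$. □

## 5. Thresholding Estimator

The estimator (8) depends on $s$ and $\beta$. Hard thresholding removes both dependences. With $t_n=\sqrt{\ln n/n}$, define

$$\hat r_n^{thr}=\hat r_0+\sum_{0<|k|\le n}\hat r_k\chi_k,\qquad\hat r_k=\frac{\hat B_k}{\tilde m_k}e^{-\mathrm i\hat\vartheta_k}\,I_{\{|\hat B_k|\ge\kappa t_n,\ \tilde m_k^2\ge\kappa t_n\}}.$$

**Theorem 2.** *There is a constant $\kappa=\kappa(a,L,d)$ such that, for all $s>0$ and $\beta>d/2$,*

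$$\sup_{H1}\big\{\mathbb E\|\hat r_n^{thr}-r\|_2^2\big\}^{1/2}\lesssim\sqrt{\ln n}\,\psi_n.$$

**Proof.** Let $\Omega$ be the event that $|\hat B_k-K_kr_k|$ and $\big|\tilde m_k^2-|K_k|^2\big|$ are at most $\kappa t_n/2$ for all $0<|k|\le n$. By (4) and (5), $\mathbb P(\Omega^c)\lesssim n^{-2d-3}$ for large $\kappa$. Since $|\hat r_k|\le|\hat B_k|/\sqrt{\kappa t_n}$, we have $\mathbb E\|\hat r_n^{thr}\|_2^4\lesssim n^{2d+1}$. By the Cauchy–Schwarz inequality, $\Omega^c$ contributes $\lesssim1/n$ to the squared risk.

On $\Omega$, we claim that

$$|\hat r_k-r_k|\lesssim\min\Big\{|r_k|,\ \frac{t_n}{|K_k|}+\frac{t_n|r_k|}{|K_k|^2}+|r_k||\theta_k|\Big\}. \tag{11}$$

If $k$ is discarded, the error equals $|r_k|$, and either $|K_kr_k|\lesssim t_n$ or $|K_k|^2\lesssim t_n$. So (11) holds. If $k$ is kept, then $|K_kr_k|\gtrsim t_n$ and $\tilde m_k^2\sim|K_k|^2\gtrsim t_n$. The error is then bounded by a constant times the second expression in (11), and that expression is $\lesssim|r_k|$.

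Take $N$ as in (9). Use the first bound in (11) for $|k|>N$ and the second for $|k|\le N$. By Lemmas 1 and 4, together with (9) and (10), the squared risk is

$$\lesssim N^{-2s}+t_n^2N^{2\beta+d}+\ln n\sum_{M\le N}\frac{M^{4\beta-2s}R_d(M)}{n}\lesssim N^{-2s}\ln n,$$

where $M$ runs over powers of two. □

## 6. Lower Bounds

**Lemma 5.** *Let two centered circular Gaussian laws have covariances $\Sigma,\Sigma'\ge\lambda I$. The Kullback–Leibler divergence between samples of size $n$ from them is at most $n\lambda^{-2}\sum_{k,l}|\Sigma_{k,l}-\Sigma'_{k,l}|^2$.*

**Proof.** Put $D=\Sigma-\Sigma'$. For one observation in finite dimensions, the two divergences add up to

$$\operatorname{tr}(\Sigma^{-1}D\Sigma'^{-1}D)=\|\Sigma^{-1/2}D\Sigma'^{-1/2}\|_{HS}^2\le\lambda^{-2}\|D\|_{HS}^2.$$

Multiply by $n$, and pass to the limit along finite sets of coordinates. □

**Theorem 3.** *Let $L$ exceed a constant depending on $d,s,\beta$. If $d=2$, assume $s>1$. Then, for every $x_0$,*

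$$\inf_{\hat r}\sup_{H1}\big\{\mathbb E\|\hat r-r\|_2^2\big\}^{1/2}\gtrsim\psi_n,\qquad\inf_{\hat r}\sup_{H2}\big\{\mathbb E|\hat r(x_0)-r(x_0)|^2\big\}^{1/2}\gtrsim\psi_n.$$

*If $d=2$ and $s\le1$, both bounds hold with $N_n$ replaced by $n^{1/(4\beta)}$ in (2).*

**Remark 2.** *Since H2 implies H1, the pointwise bound also holds over H1. The first part of the proof uses a single fixed blur. Thus the rate in Remark 1 is the exact worst-case rate for a known blur.*

**Proof.** We use two standard facts from [20, Theorems 2.2 and 2.12].

- If two parameters have bounded divergence, the root minimax risk is at least a constant times the distance between their targets.
- If neighboring vertices of a hypercube of parameters have bounded divergence, the expected number of wrongly estimated coordinates is, for some vertex, at least a constant times the dimension.

Put

$$K_k^0=\langle k\rangle^{-\beta},\qquad r^0(x)=1+2a\sum_{m=1}^d\cos(2\pi x_m).$$

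Then $r^0\ge1/(d+1)$, and $(K^0,r^0)$ satisfies H2 with $L/2$ in place of $L$. Every perturbation of $r^0$ below is a real trigonometric polynomial with frequencies $|k|\sim N$ and supremum norm $\lesssim cN^{-s}$. By Lemma 1(iii), for small $c$ it preserves positivity and H1. The perturbations used for the pointwise bound have coefficient sums $\lesssim cN^{-s}$, so they also preserve A6.

**The first term of $\psi_n$.** Fix $K=K^0$, and let $N\sim n^{1/(2s+2\beta+d)}$ be a power of two. Since $2\beta>d$, we have $\sum_l\langle l\rangle^{-2\beta}\langle l+k\rangle^{-2\beta}\lesssim\langle k\rangle^{-2\beta}$. By Lemma 5, the divergence between $r$ and $r'$ is therefore

$$\lesssim n\sum_k\langle k\rangle^{-2\beta}|r_k-r_k'|^2. \tag{12}$$

For the pointwise error, compare $r^0$ with $r^0+cN^{-s-d}\sum_{N\le|k|\le2N}\chi_k(\cdot-x_0)$. Their values at $x_0$ differ by $\gtrsim N^{-s}$, and (12) is bounded.

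For the $L^2$ error, take $N^d$ periodized Meyer wavelets $\Psi_j$ at scale $1/N$ [19]. They are real and orthonormal, have frequencies $|k|\sim N$, and satisfy $\sum_j|\Psi_j|\lesssim N^{d/2}$. In the family

$$r^0+cN^{-s-d/2}\sum_jy_j\Psi_j,\qquad y_j\in\{0,1\},$$

the bound (12) is $\lesssim1$ for neighbors. Hence the squared risk is $\gtrsim N^dN^{-2s-d}=N^{-2s}$.

**The second term of $\psi_n$.** Now let $N$ be a multiple of $4$. Put $\omega=N\delta_1$, $\epsilon=cN^{-s}\le a$, and

$$r^\pm(x)=r^0(x)\pm2\epsilon\cos\big(2\pi\omega\cdot(x-x_0)\big).$$

These functions are $\gtrsim N^{-s}$ apart, both in $L^2$ and at $x_0$. We hide the sign by changing only the phases of $K^0$, so the diagonal of $\Sigma$ stays fixed. The other nonzero entries of $\Sigma$ lie on *short edges* $\{l,l+\delta_m\}$ and *long edges* $\{l,l+\omega\}$.

*Case 1: $d=1$.* Take $N\sim n^{1/(4\beta+1)}$. Let $\vartheta_k$ vanish on $[-N/4,N/4]$, increase linearly to $\pi$ on $[N/4,3N/4]$, and satisfy $\vartheta_{k+N}=\vartheta_k+\pi$. Compare $(K^0,r^+)$ with $(K^1,r^-)$, where $K^1_k=K_k^0e^{\mathrm i\vartheta_k}$. The entries on all long edges agree. By Lemma 5, the divergence is

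$$\lesssim nN^{-2}\sum_{|k|\ge N/4}|k|^{-4\beta}\lesssim nN^{-4\beta-1}\lesssim1.$$

*Case 2: $d=2$ and $s>1$.* Take $N\sim(n/\ln n)^{1/(4\beta)}$ and $R=N^{1-\gamma}$, where $0<\gamma<1$ and $\gamma(\beta-1)<s-1$. Make the same comparison with

$$\vartheta_k=\pi\phi(k-\omega)+\pi\phi(k+\omega),\qquad\phi(l)=\min\Big\{1,\frac{\ln_+(N/(4\langle l\rangle))}{\ln(N/(4R))}\Big\}.$$

The function $\vartheta$ vanishes on $\{|k|\le3N/4\}$, and $\sum_e(\nabla\phi_e)^2\lesssim1/\ln N$. So the short edges contribute $\lesssim N^{-4\beta}/\ln N$ to the sum in Lemma 5.

The entries on a long edge agree if one of its ends lies in $\{|l|\le R\}$. Every long edge has an end of norm at least $N/2$. Hence the remaining long edges contribute

$$\lesssim\epsilon^2N^{-2\beta}\sum_{|l|>R}|l|^{-2\beta}\lesssim N^{-4\beta-2(s-1)+2\gamma(\beta-1)}\lesssim N^{-4\beta}/\ln N.$$

The divergence is again bounded.

*Case 3: $d\ge2$ and $s>0$.* Let $N$ be the smallest multiple of $4$ above $C_0n^{1/(4\beta)}$, where $C_0$ is a large constant. Let $\zeta$ and the $u_k$ be independent uniform signs, except that $u_k=1$ for $k\in\{0,\delta_1,\dots,\delta_d\}$. Consider the prior given by $r=r^\zeta$ and $K_k=u_kK_k^0$.

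We first pass to a more informative experiment. For each $i$ and each short or long edge $\{k,l\}$, draw independently, given the parameters, a circular Gaussian pair with covariance

$$\begin{pmatrix}\Sigma_{k,k}/(2d+2)&\Sigma_{k,l}\\ \Sigma_{l,k}&\Sigma_{l,l}/(2d+2)\end{pmatrix}\ge\frac{I}{2d+2}.$$

The inequality holds because $\Sigma_{k,k}=1+|K_k|^2$ and $|\Sigma_{k,l}|\le|K_k||K_l|/(2d+2)$. Each vertex lies on $2d+2$ edges. Adding the components at each vertex therefore reproduces the law of $(Z_{i,k})$.

The law of the $n$ pairs on an edge $e=\{k,l\}$ depends only on one sign $y_e$. This sign is $u_ku_l$ on short edges and $\zeta u_ku_l$ on long edges. On a short edge, Lemma 5 and Pinsker's inequality show that the two possible laws have total variation distance $p_e\lesssim\sqrt n\langle k\rangle^{-2\beta}$. They can thus be written as $(1-p_e)P_e+p_eP_{e,\pm}$.

Declare each short edge *open* with probability $p_e$, independently of everything else. In addition, declare all long edges and all edges $\{0,\delta_m\}$ open. The data can be simulated from the set of open edges and their signs $y_e$. It is therefore enough to bound the Bayes risk given this information.

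Suppose that no open cycle contains an odd number of long edges. Then there are signs $v_k$, with $v_0=1$, such that $v_kv_l=-1$ on long edges and $v_kv_l=1$ on open short edges. The map $(\zeta,(u_k))\mapsto(-\zeta,(u_kv_k))$ preserves the prior and every revealed sign. So $\zeta$ is conditionally uniform, and the conditional mean squared error is $\gtrsim N^{-2s}$.

It remains to show that such a cycle is unlikely. Along a cycle with an odd number of long edges, the short steps add up to a nonzero multiple of $\omega$. Its image in the cylinder $\mathbb Z^d/\mathbb Z\omega$ therefore winds around the cylinder and crosses the slab $\{N/4\le k_1\le3N/4\}$. Hence the slab contains a self-avoiding path of $N/2$ edges, each of which has an open preimage.

Distinct edges of the slab have open preimages independently. For each of them, the probability is

$$\lesssim\sqrt n\sum_{j\in\mathbb Z}\big(N(|j|+1)\big)^{-2\beta}\lesssim\sqrt nN^{-2\beta}.$$

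This is at most $1/(4d)$ when $C_0$ is large. Since $2\beta>d$, these probabilities sum to $\lesssim\sqrt n$ over the whole slab. Summing over the first edge of the path and its at most $(2d)^{N/2-1}$ continuations, we find that the cycle exists with probability $\lesssim\sqrt n\,2^{-N/2}$. This tends to zero, so the root Bayes risk is $\gtrsim N^{-s}\sim n^{-s/(4\beta)}$. □

## 7. Conclusions

In model (1), the multiplicative noise carries enough information to identify an image behind an unknown blur with nonvanishing Fourier coefficients. Under H1, and with $s>1$ if $d=2$, Theorems 1 and 3 show that (2) is the exact minimax rate for the $L^2$ error. It is also the exact pointwise rate, under H1 for $d=1$ and under H2 for $d\ge2$. Theorem 2 attains the $L^2$ rate up to a factor $\sqrt{\ln n}$ without knowledge of $s$ or $\beta$.

Some cases remain open. For $d=2$, $s\le1$ and $\beta\ge s+1$, our bounds differ by the factor $(\ln n)^{s/(4\beta)}$. We have not determined the pointwise rate for $d\ge2$ without A6, or under the purely local Hölder condition of [2]. Rates without the contrast condition A4, and blurs with vanishing Fourier coefficients, are also not covered.
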